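# Coresets of optimal order for generalized low rank approximations of matrices

Claude

*Autonomous unpublished manuscript*

**Summary**

The method of generalized low rank approximations of matrices (GLRAM) compresses $N$ images to $l\times l$ cores with one common pair of projections. We ask how many of the images are needed to reproduce its objective function. Applying coresets for principal component analysis to the vectorized images gives $O(l^2/\varepsilon^2)$. We prove three results. First, for every collection of real matrices and every $0<\varepsilon<1$, a weighted subset of $O(l/\varepsilon^2)$ matrices preserves, within a factor $1\pm\varepsilon$, the reconstruction error of every pair of orthogonal projections of rank at most $l$. The subset can be found deterministically, and random sampling loses only a logarithmic factor. Second, this order is optimal in the worst case, for every $l$ and every $\varepsilon\le 1/32$. Third, for collections of tensors of order $d$ with all ranks at most $l$, a subset of size $O(d^5l\log^3(2l)/\varepsilon^2)$ suffices, where vectorization gives $O(l^d/\varepsilon^2)$. The first result rests on a spectral sparsification theorem in which Frobenius norms take the place of traces.

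**KEYWORDS**

coreset, generalized low rank approximations of matrices, ridge leverage scores, spectral sparsification, Tucker decomposition

## 1 | INTRODUCTION

Two-dimensional methods of dimensionality reduction keep each image in matrix form. The GLRAM method of Ye [1] represents $N$ images $A_i\in\mathbb R^{r\times c}$ by cores $L^TA_iR$ of size $l\times l$, where the orthonormal factors $L$ and $R$ are shared by the whole collection. Noniterative variants were given in [2,3]. Li and Wu [4] inserted the randomized singular value decomposition into the alternating iteration, and their RGLRAM algorithm costs $O(rcNl)$ operations per iteration. They note that it becomes less effective when the number of images is huge. This suggests a question: *how many of the images does GLRAM need?*

For vectors the corresponding question is well understood. Following the work of Feldman, Schmidt and Sohler [5], Cohen et al. [6] showed that $O(k/\varepsilon^2)$ reweighted data vectors preserve the cost of every projection of rank $k$. Such a subset is called a strong coreset. Sampling by ridge leverage scores achieves the same with an extra logarithm [7], and recent work treats $\ell_p$ costs [8,9]. GLRAM projects the vectorized images onto a subspace of dimension $l^2$, so these results give $O(l^2/\varepsilon^2)$ images. This is the best earlier bound that we know. For the values of $l$ between 60 and 150 used for compression in [4], $l^2$ alone lies between 3,600 and 22,500.

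Randomized methods for the Tucker decomposition, of which GLRAM is a special case, provide guarantees of another kind. Some sample the least squares subproblems of an alternating iteration [10,11], and others sketch one unfolding at a time [12]. These guarantees do not give a subset of the images that is valid for all factors simultaneously. The two one-sided errors determine the two-sided error only within a factor of two.

We show that the worst-case answer is $\Theta(l/\varepsilon^2)$ for $\varepsilon\le1/32$. Thus it is governed by the side length of the core rather than by its number of entries. The proof writes the interaction between the two sides as a quadratic form and then sparsifies that form. The theorem of Batson, Spielman and Srivastava [13] and its extensions [14–17] bound the number of retained terms by a dimension, a rank or a trace, and here these quantities can be of order $l^2$. We prove a version that depends on the sum of the Frobenius norms, which here is $O(l)$. For tensors of higher order, a different argument gives a size that is nearly linear in $l$.

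Section 2 defines the problem and recalls the tools that we use. Section 3 presents two selection algorithms, their analysis and the lower bound. Section 4 treats tensors, and Section 5 concludes. Table 1 lists the notation.

**TABLE 1** Notation

| Notation | Description |
|---|---|
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | Spectral, Frobenius and nuclear norms |
| $\langle X,Y\rangle$ | $\operatorname{tr}(X^TY)$ |
| $X\preceq Y$ | $Y-X$ is positive semidefinite |
| $\lambda_a(S)$ | The $a$th largest eigenvalue of $S$ |
| $P^\perp$ | $I-P$; all projectors are orthogonal |
| $K$ | A positive absolute constant, which may change between occurrences |
| $\xi_k$ | Independent uniform random signs |

## 2 | GLRAM AND ITS CORESETS

Write $P=LL^T$ and $Q=RR^T$. For weights $w_i\ge0$, let

$$
f_i(P,Q)=\|A_i-PA_iQ\|_F^2,\qquad \mathcal E=\sum_{i=1}^N f_i,\qquad \mathcal E_w=\sum_{i=1}^N w_if_i .
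$$

GLRAM minimizes $\mathcal E$, and $\mathcal E_w$ is the GLRAM objective of the matrices $\sqrt{w_i}A_i$. Throughout, $l\ge1$ is an integer and $0<\varepsilon<1$.

**Definition 1.** The vector $w\ge0$ is an *$(l,\varepsilon)$-coreset* if

$$
|\mathcal E_w(P,Q)-\mathcal E(P,Q)|\le\varepsilon\,\mathcal E(P,Q)
$$

for all projectors $P,Q$ of rank at most $l$. Its *size* is the number of nonzero weights.

A minimizer of $\mathcal E_w$ over any family of such pairs then minimizes $\mathcal E$ over that family within the factor $(1+\varepsilon)/(1-\varepsilon)$. This applies to the full problem, to each half-step of the alternating iteration, and to constrained variants.

We discard zero matrices, and we pad with zeros so that all dimensions are at least $2l$. As in [7], we associate with a matrix $S\succeq0$ the quantities

$$
\tau=\sum_{a>l}\lambda_a(S),\qquad W=S+\frac{\tau}{l}I. \tag{1}
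$$

Negative powers are taken on the range, and $0^{-1/2}=0$. For every projector $P$ of rank at most $l$,

$$
\tau\le\operatorname{tr}(P^\perp S),\qquad W^{-1/2}SW^{-1/2}\preceq I,\qquad \operatorname{tr}(W^{-1/2}SW^{-1/2})\le 2l. \tag{2}
$$

The first inequality is Ky Fan's principle. In the last one, the $l$ leading eigenvalues contribute at most $l$, and so do all the others together.

We also use the matrix Bernstein inequality with intrinsic dimension, which is due to Minsker.

**Theorem 1** ([18, Theorem 7.7.1]). *Let $X_1,\dots,X_m$ be independent centered symmetric random matrices with $\|X_k\|_2\le\beta$. Suppose that $V=\sum_k\mathbb EX_k^2$ satisfies $\|V\|_2\le\beta$ and $\operatorname{tr}V\le\kappa\beta$. Then, for $0<\delta\le1$,*

$$
\mathbb P\Big\{\Big\|\sum_kX_k\Big\|_2\ge\delta\Big\}\le8(\kappa+1)\exp\Big(-\frac{3\delta^2}{8\beta}\Big).
$$

To obtain this form, raise the largest eigenvalue of $V$ to $\beta$ and apply the cited theorem with both signs. Outside its range $\delta\ge\sqrt\beta+\beta/3$, the bound exceeds one.

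## 3 | SELECTING THE IMAGES FOR GLRAM

### 3.1 | The proposed algorithms

Our starting point is the identity

$$
f_i(P,Q)=\|P^\perp A_i\|_F^2+\|A_iQ^\perp\|_F^2-\langle P^\perp A_i,A_iQ^\perp\rangle. \tag{3}
$$

We encode its three terms in one symmetric matrix $M_i$.

Let $S_L=\sum_iA_iA_i^T$ and $S_R=\sum_iA_i^TA_i$, and define $\tau_L,W_L,\tau_R,W_R$ by (1). Let $P_0$ and $Q_0$ project onto $l$ leading eigenvectors of $S_L$ and $S_R$, respectively. Put

$$
C_i=W_L^{-1/2}A_i,\quad D_i=A_iW_R^{-1/2},\quad U_i=\tau_L^{-1/2}P_0^\perp A_i,\quad V_i=\tau_R^{-1/2}A_iQ_0^\perp .
$$

The relations $A_i=W_L^{1/2}C_i$ and $P_0^\perp A_i=\sqrt{\tau_L}\,U_i$ hold even if $\tau_L=0$, and likewise on the right. The *score* of the $i$th image is

$$
p_i=\|U_i\|_F^2+\|C_i\|_F^2+\|V_i\|_F^2+\|D_i\|_F^2.
$$

By (2), $\sum_ip_i\le4l+2$.

For scalars $s,t$ and matrices $X\in\mathbb R^{r\times r}$, $Y\in\mathbb R^{c\times c}$, define the linear maps

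$$
\mathcal S_i(s,X)=sU_i+XC_i,\qquad \mathcal T_i(t,Y)=tV_i+D_iY,
$$

and identify them with their matrices in the standard bases. With $\Lambda_i=\|U_i\|_F^2\oplus C_iC_i^T\oplus\|V_i\|_F^2\oplus D_i^TD_i$, let

$$
M_i=\frac12\begin{bmatrix}0&\mathcal S_i^T\mathcal T_i\\ \mathcal T_i^T\mathcal S_i&0\end{bmatrix}\oplus\Lambda_i,\qquad
B_i=\frac12\begin{bmatrix}\mathcal S_i^T\mathcal S_i&0\\0&\mathcal T_i^T\mathcal T_i\end{bmatrix}\oplus\Lambda_i. \tag{4}
$$

The first algorithm sparsifies $M=\sum_iM_i$. For symmetric $Y$ with $\|Y\|_2<1$, it uses the potential

$$
\Psi(Y)=\operatorname{tr}\phi(Y),\qquad \phi(y)=\frac{y^2}{1-y^2}=\frac12\Big(\frac1{1-y}+\frac1{1+y}\Big)-1.
$$

This is the mean of the two barriers of [13], minus its value at zero. The use of step sizes inversely proportional to adaptive scores follows Lee and Sun [19].

**Algorithm 1.** Deterministic selection

**Input:** $M_i,B_i,p_i$, a number $\kappa\ge\max\{1,\sum_ip_i\}$, and $0<\delta\le1$.

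1. Set $\eta=\delta/(128\kappa)$, $\gamma=\delta^2/(256\kappa)$, $m=\lceil1/\gamma\rceil$, $Y=0$ and $v=0\in\mathbb R^N$.
2. Repeat the following $m$ times.
   - Set $Z=(1-\gamma)Y$, $\rho_i=p_i+\operatorname{tr}(B_i\phi(Z))$, $q_i=\rho_i/\sum_j\rho_j$ and $\Delta_i=\eta(M_i/q_i-M)$.
   - Choose an index $i$ that minimizes $\Psi(Z+\Delta_i)$.
   - Set $Y=Z+\Delta_i$, multiply $v$ by $1-\gamma$, and add $\eta/q_i$ to $v_i$.
3. Return $w=v/\alpha$, where $\alpha=(\eta/\gamma)(1-(1-\gamma)^m)$.

The second algorithm does not form the matrices (4).

**Algorithm 2.** Randomized selection

**Input:** Probabilities $q_1,\dots,q_N$ and a sample size $m$.

1. Draw $i_1,\dots,i_m$ independently from $q$.
2. Return $w_i=\#\{k:i_k=i\}/(mq_i)$.

Table 2 compares the sizes that we shall prove with the earlier bound.

**TABLE 2** Coreset sizes (constant success probability for sampling)

| Method | Matrices | Tensors of order $d$ |
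|---|---|---|
| Vectorization and [6] | $O(l^2/\varepsilon^2)$ | $O(l^d/\varepsilon^2)$ |
| Algorithm 1 | $O(l/\varepsilon^2)$ | not applicable |
| Algorithm 2 | $O(l\log(2l)/\varepsilon^2)$ | $O(d^5l\log^3(2l)/\varepsilon^2)$ |
| Worst-case lower bound, $\varepsilon\le1/32$ | $l/(800\varepsilon^2)$ | $l/(800\varepsilon^2)$ |

### 3.2 | Theoretical analysis

We first show that a spectral approximation of $M$ yields a coreset.

**Lemma 1.** *The matrices (4) satisfy*

$$
-B_i\preceq M_i\preceq B_i,\qquad \sum_iB_i\preceq I,\qquad \|B_i\|_2\le p_i,\qquad \|M_i\|_F\le p_i. \tag{5}
$$

*If $w\ge0$ and $\|\sum_i(w_i-1)M_i\|_2\le\varepsilon/28$, then $w$ is an $(l,\varepsilon)$-coreset.*

*Proof.* At a point $(x,y)$, the first blocks of $M_i$ and $B_i$ have the quadratic forms $\langle\mathcal S_ix,\mathcal T_iy\rangle$ and $\frac12(\|\mathcal S_ix\|_F^2+\|\mathcal T_iy\|_F^2)$. This gives the first relation in (5).

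We have $\sum_i\|U_i\|_F^2\le1$ and $\sum_iC_iC_i^T\preceq I$, so $\sum_i\|\mathcal S_i(s,X)\|_F^2\le2(s^2+\|X\|_F^2)$. The same holds on the right, and the second relation follows.

Let $a=\|U_i\|_F^2+\|C_i\|_F^2$ and $b=p_i-a$. The Cauchy–Schwarz inequality gives $\|\mathcal S_i\|_2^2\le a$ and $\|\mathcal T_i\|_2^2\le b$, which proves the third relation. Next,

$$
\langle\mathcal S_i(s,X),\mathcal T_i(t,Y)\rangle=st\langle U_i,V_i\rangle+s\langle D_i^TU_i,Y\rangle+t\langle X,V_iC_i^T\rangle+\langle X,D_iYC_i^T\rangle .
$$

Therefore

$$
\|\mathcal S_i^T\mathcal T_i\|_F^2=\langle U_i,V_i\rangle^2+\|D_i^TU_i\|_F^2+\|V_iC_i^T\|_F^2+\|C_i\otimes D_i\|_F^2\le ab,
$$

and $\|M_i\|_F^2\le ab/2+a^2+b^2\le p_i^2$.

Now fix $P,Q$ of rank at most $l$, and write $\mathcal E=\mathcal E(P,Q)$ and $\delta=\varepsilon/28$. Since $f_i\ge\|P^\perp A_i\|_F^2$, we have $\tau_L\le\operatorname{tr}(P^\perp S_L)\le\mathcal E$. Let $\Pi$ project onto the sum of the ranges of $P$ and $P_0$. Then $\Pi-P\preceq P^\perp$ and $\Pi-P_0\preceq P_0^\perp$ are projectors of rank at most $l$. If $J$ is either of them, then

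$$
\|W_L^{1/2}JW_L^{1/2}\|_*=\|JW_L^{1/2}\|_F^2=\operatorname{tr}(JW_L)\le\mathcal E+\tau_L\le2\mathcal E .
$$

Their difference $X=P_0-P$ thus satisfies

$$
\|W_L^{1/2}XW_L^{1/2}\|_*\le4\mathcal E,\qquad \|XW_L^{1/2}\|_F^2\le8\mathcal E. \tag{6}
$$

As $P^\perp=P_0^\perp+X$,

$$
\|P^\perp A_i\|_F^2=\tau_L\|U_i\|_F^2+\langle W_L^{1/2}XW_L^{1/2},C_iC_i^T\rangle .
$$

By (6) and the blocks $\Lambda_i$, reweighting changes the sum of these terms by at most $5\delta\mathcal E$. The same is true of the second term in (3).

For the third term, let $x=(\sqrt{\tau_L},XW_L^{1/2})$. Then $\mathcal S_ix=P^\perp A_i$ for all $i$, and $\|x\|^2\le9\mathcal E$. Similarly, there is a $y$ with $\mathcal T_iy=A_iQ^\perp$ and $\|y\|^2\le9\mathcal E$. Hence

$$
\Big|\sum_i(w_i-1)\langle P^\perp A_i,A_iQ^\perp\rangle\Big|\le\delta(\|x\|^2+\|y\|^2)\le18\delta\mathcal E .
$$

The total change is at most $28\delta\mathcal E=\varepsilon\mathcal E$. ∎

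The next theorem holds for arbitrary matrices satisfying (5).

**Theorem 2.** *Let $M_i,B_i$ be real symmetric matrices of any order that satisfy (5) with $p_i>0$. Let $\kappa\ge\max\{1,\sum_ip_i\}$ and $0<\delta\le1$. Then Algorithm 1 is well defined. It returns $w\ge0$ with at most $\lceil256\kappa/\delta^2\rceil$ nonzero entries, and*

$$
\Big\|\sum_i(w_i-1)M_i\Big\|_2\le\delta .
$$

*Proof.* We show that each iteration preserves the conditions $\|Y\|_2<1$ and $\Psi(Y)\le\kappa$, which hold initially. Put $\Phi=\phi(Z)\succeq0$ and $\sigma=\operatorname{tr}(\Phi+\Phi^2)$.

First consider the passage from $Y$ to $Z$. The function $\phi$ is convex, and $z\phi'(z)=2(\phi(z)+\phi(z)^2)$. The tangent inequality at the eigenvalues of $Z$ gives

$$
\kappa\ge\Psi(Y)\ge\Psi(Z)+\frac{2\gamma}{1-\gamma}\,\sigma .
$$

Multiplying by $1-\gamma$ and using $\gamma\Psi(Z)\le\gamma\sigma$, we obtain

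$$
\Psi(Z)\le\kappa-\gamma(\kappa+\sigma). \tag{7}
$$

In particular, $\rho:=\sum_i\rho_i\le\kappa+\operatorname{tr}\Phi\le2\kappa$.

Next we check that every candidate step stays between the barriers. Let $H=I+\Phi$ and $G_\pm=(I\mp Z)^{-1}$. These positive definite matrices commute, and $G_++G_-=2H$. Thus $G_\pm\preceq2H$ and $G_\pm^2\preceq4H^2$.

By (5), $M_i=B_i^{1/2}J_iB_i^{1/2}$ for a symmetric $J_i$ with $\|J_i\|_2\le1$. Moreover,

$$
\|B_i^{1/2}HB_i^{1/2}\|_2\le\|B_i\|_2+\operatorname{tr}(B_i\Phi)\le\rho_i.
$$

It follows that

$$
M_i^2\preceq p_iB_i,\qquad M_iHM_i\preceq\rho_iB_i,\qquad \|G_\pm^{1/2}M_iG_\pm^{1/2}\|_2\le2\rho_i. \tag{8}
$$

Consequently $\|G_\pm^{1/2}\Delta_iG_\pm^{1/2}\|_2\le4\eta\rho\le1/2$, and so $\|Z+\Delta_i\|_2<1$ for every $i$.

We now bound the average increase of the potential. Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$,

$$
\operatorname{tr}\big(I\mp(Z+\Delta_i)\big)^{-1}\le\operatorname{tr}G_\pm\pm\operatorname{tr}(G_\pm^2\Delta_i)+2\|G_\pm\Delta_iG_\pm^{1/2}\|_F^2 .
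$$

The last term is at most $16\|H\Delta_iH^{1/2}\|_F^2$. Average over the two signs, and over $i$ with the weights $q_i$. The linear terms vanish because $\sum_iq_i\Delta_i=0$. Bounding a variance by a second moment, we get

$$
\sum_iq_i\Psi(Z+\Delta_i)\le\Psi(Z)+16\eta^2\sum_iq_i^{-1}\operatorname{tr}(H^2M_iHM_i). \tag{9}
$$

Write $H^2=I+F$ with $F=2\Phi+\Phi^2$. By (5) and (8),

$$
\begin{aligned}
\operatorname{tr}(H^2M_iHM_i)&=\|M_i\|_F^2+\operatorname{tr}(\Phi M_i^2)+\operatorname{tr}(FM_iHM_i)\\
&\le p_i^2+p_i\operatorname{tr}(\Phi B_i)+\rho_i\operatorname{tr}(FB_i)\\
&=\rho_i\big(p_i+\operatorname{tr}(FB_i)\big).
\end{aligned}
$$

The sum on the right of (9) is therefore at most $\rho(\kappa+2\sigma)\le4\kappa(\kappa+\sigma)$. Since $64\eta^2\kappa=\gamma$, inequalities (7) and (9) give $\sum_iq_i\Psi(Z+\Delta_i)\le\kappa$. The chosen index thus preserves both conditions.

At the end, $Y=\sum_iv_iM_i-\alpha M$ and $\alpha\ge\eta/(2\gamma)=1/\delta$. Hence $\|\sum_i(w_i-1)M_i\|_2=\|Y\|_2/\alpha\le\delta$. ∎

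*Remark 1.* Taking $B_i=M_i$ shows that a sum of positive semidefinite matrices bounded by $I$ can be approximated within $\delta$ by $O((1+\sum_i\|M_i\|_F)/\delta^2)$ of its terms. For rank one this has the order known from [13,15]. For higher rank the Frobenius norm can be much smaller than the trace, and GLRAM needs this gain. For example, if the $A_i$ are orthogonal matrices of order $2l$, then $\sum_i\|C_i\otimes D_i\|_*=2l^2$, whereas $\sum_i\|C_i\otimes D_i\|_F=l$.

We can now prove the main result.

**Theorem 3.** *Let $A_1,\dots,A_N\in\mathbb R^{r\times c}$, $l\ge1$ and $0<\varepsilon<1$.*

*(i) Algorithm 1, applied to (4) with $\kappa=4l+2$ and $\delta=\varepsilon/28$, returns an $(l,\varepsilon)$-coreset of size at most $Kl/\varepsilon^2$.*

*(ii) Let $0<\zeta<1$, and suppose that $q_i\ge p_i/\kappa$ for all $i$ and some $\kappa\ge1$. If $m\ge K\kappa\varepsilon^{-2}\log(2\kappa/\zeta)$, then Algorithm 2 returns an $(l,\varepsilon)$-coreset with probability at least $1-\zeta$. For $q_i$ proportional to $p_i$, one may take $\kappa=4l+2$.*

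*Proof.* Part (i) follows from Lemma 1 and Theorem 2.

For (ii), let $X_k=(M_{i_k}/q_{i_k}-M)/m$. These matrices are centered, their sum is $\sum_i(w_i-1)M_i$, and $\|X_k\|_2\le2\kappa/m$. By (5) and the first inequality in (8),

$$
\sum_k\mathbb EX_k^2\preceq\frac1m\sum_i\frac{M_i^2}{q_i}\preceq\frac\kappa mI,\qquad \operatorname{tr}\sum_k\mathbb EX_k^2\le\frac{\kappa^2}{m}.
$$

Apply Theorem 1 with $\beta=2\kappa/m$ and $\delta=\varepsilon/28$, and then Lemma 1. ∎

*Remark 2.* Given the eigendecompositions of $S_L$ and $S_R$, Algorithm 1 takes a number of arithmetic operations polynomial in $N,r,c,1/\varepsilon$. Its matrices have order about $r^2+c^2$, so Algorithm 2 is much cheaper. Computing the exact scores costs $O(Nrc(r+c)+r^3+c^3)$, the same order as the simplified GLRAM algorithm [3]. After selection, each RGLRAM iteration costs $O(rcml)$, independently of $N$. The same subset serves all restarts and all smaller ranks.

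Finally, the order in Theorem 3(i) cannot be improved. The example is a one-sided one of the kind familiar from coresets for vectors, and we include it for completeness.

**Theorem 4.** *For every $l\ge1$ and $0<\varepsilon\le1/32$, there is a collection of matrices for which every $(l,\varepsilon)$-coreset has size at least $l/(800\varepsilon^2)$.*

*Proof.* Choose an integer $n\ge4/\varepsilon^2$ and an orthonormal family $x_g,y_{gi}$, with $1\le g\le l$ and $1\le i\le n$. For a unit vector $z$, let $a_{gi}=x_g+y_{gi}$, $A_{gi}=a_{gi}z^T$ and $Q=zz^T$. Every reconstruction error is at most $2ln$. Hence a coreset $w$ of size $m$ satisfies

$$
\Big|\sum_{g,i}(w_{gi}-1)\big(\|Pa_{gi}\|_2^2-\|P'a_{gi}\|_2^2\big)\Big|\le4\varepsilon ln \tag{10}
$$

for all projectors $P,P'$ of rank at most $l$.

Call the group $g$ light if $\sum_iw_{gi}<n/2$. Take $P'=0$, and let $P$ project onto the span of the $x_g$ of the light groups. Then (10) shows that at most $8\varepsilon l\le l/4$ groups are light. Also, at most $l/2$ groups have more than $2m/l$ nonzero weights. The remaining groups, which we call good, number at least $l/4$. Their weight vectors satisfy $\|w_g\|_2\ge(n/2)\sqrt{l/(2m)}$.

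For each good group, put $u_g=\sum_iw_{gi}y_{gi}/\|w_g\|_2$. Let $P$ and $P'$ project onto the spans of the vectors $x_g+u_g$ and $x_g-u_g$, respectively. The difference of squared norms in (10) is $2w_{gi}/\|w_g\|_2$ in good groups and zero in the others. Thus

$$
\sum_{g\text{ good}}\big(\|w_g\|_2-\sqrt n\big)\le2\varepsilon ln .
$$

Since $\sqrt n\le\varepsilon n/2$, this gives $\frac18\sqrt{l/(2m)}\le\frac52\varepsilon$, that is, $m\ge l/(800\varepsilon^2)$. ∎

*Remark 3.* With $l^2$ in place of $l$, the same example shows that a subset preserving *all* projections of rank at most $l^2$ may need $l^2/(800\varepsilon^2)$ vectors. So no improvement of general coresets for vectorized data could give Theorem 3.

## 4 | COLLECTIONS OF TENSORS

Let $d\ge2$ and $a_1,\dots,a_N\in\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_d}$. For $\mathbf P=P_1\otimes\dots\otimes P_d$, with projectors $P_j$ of rank at most $l$, put

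$$
f(a,\mathbf P)=\|a-\mathbf Pa\|^2=\langle a,(I-\mathbf P)a\rangle .
$$

Define $\mathcal E$, $\mathcal E_w$ and coresets as before. This is the Tucker approximation problem with factors shared by the collection. Theorem 4 carries over by tensoring with fixed unit vectors.

Let $a^{(j)}$ denote the mode-$j$ unfolding of $a$, and let $S_j=\sum_ia_i^{(j)}a_i^{(j)T}$. Define $\tau_j$ and $W_j$ by (1). In this section the scores are

$$
p_i=\sum_{j=1}^d\|W_j^{-1/2}a_i^{(j)}\|_F^2,\qquad\text{so that}\qquad\sum_ip_i\le2dl .
$$

For $d\ge3$, the interaction between the modes is no longer bilinear. We control it with two lemmas. The first combines the matrix Laplace transform method [18] with PAC-Bayesian Gaussian smoothing. The latter goes back to Audibert and Catoni, and was applied to tensors by Zhivotovskiy [20] and Aden-Ali [21]. A PAC-Bayesian approach to matrix concentration is also announced in [21].

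**Lemma 2.** *Let $F_1(x),\dots,F_m(x)$ be symmetric $n\times n$ matrices that are affine in each coordinate of $x$ separately, and let $g$ be a standard Gaussian vector. Consider any set of pairs $(x,\omega)$ with $\omega\succeq0$ and $\operatorname{tr}\omega=1$ such that, for a fixed $x^0$,*

$$
\|x-x^0\|^2\le\mu,\qquad \sum_k\mathbb E\operatorname{tr}\big(\omega F_k(x+g/\sqrt d)^2\big)\le v .
$$

*Then*

$$
\mathbb E\sup_{(x,\omega)}\Big|\sum_k\xi_k\operatorname{tr}(\omega F_k(x))\Big|\le\sqrt{v\,(d\mu+2\log(2n))} .
$$

*Proof.* For $\lambda>0$, let

$$
\Xi(y)=\sum_\pm\operatorname{tr}\exp\Big(\pm\lambda\sum_k\xi_kF_k(y)-\frac{\lambda^2}2\sum_kF_k(y)^2\Big).
$$

Independent symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_kX_k)\le\operatorname{tr}\exp(\sum_k\log\mathbb Ee^{X_k})$ [18, Lemma 3.5.1]. Since $e^{-u^2/2}\cosh u\le1$, we have $\mathbb E_\xi\Xi(y)\le2n$ for every $y$.

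For symmetric $A$ we have $\operatorname{tr}(\omega A)\le\log\operatorname{tr}e^A$. Apply this to either exponent at $y=x+g/\sqrt d$, and average over $g$. As $\mathbb E_gF_k(y)=F_k(x)$, we get

$$
\begin{aligned}
\lambda\Big|\sum_k\xi_k\operatorname{tr}(\omega F_k(x))\Big|-\frac{\lambda^2v}2&\le\mathbb E_g\log\Xi(x+g/\sqrt d)\\
&\le\frac{d\mu}2+\log\mathbb E_g\Xi(x^0+g/\sqrt d).
\end{aligned}
$$

The last step is the Donsker–Varadhan inequality, because the relative entropy of the two Gaussian laws is $d\|x-x^0\|^2/2$. The final expression does not depend on $(x,\omega)$. By Jensen's inequality, its expectation is at most $d\mu/2+\log(2n)$. Optimizing $\lambda$ completes the proof. ∎

**Lemma 3.** *Fix a mode $j$, an integer $1\le s\le l$, matrices $X_h^0$ for $h\ne j$, and a projector $\Gamma$ of rank $2l$ on $\mathbb R^{n_j}$. Let $C_1,\dots,C_m$ be matrices of size $n_j\times\prod_{h\ne j}n_h$ with*

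$$
\|C_k\|_F^2\le\beta,\qquad \sum_kC_kC_k^T\preceq tI,\qquad \sum_k\|C_k\|_F^2\le tl. \tag{11}
$$

*Let $X=\bigotimes_{h\ne j}X_h$ range over products of symmetric matrices with $\|X_h\|_2\le1$ and $\|X_h-X_h^0\|_F^2\le s$. Let $Z$ range over the symmetric matrices in one of the following classes:*

- *(a) $Z=I$, where $s=l$;*
- *(b) $\|Z\|_F^2\le l$, where $s=l$;*
- *(c) $Z=\Gamma Z\Gamma$, $\|Z\|_*\le s$ and $\|Z\|_F^2\le s$.*

*Then*

$$
\mathbb E\sup_{X,Z}\Big|\sum_k\xi_k\operatorname{tr}(ZC_kXC_k^T)\Big|\le Ks\sqrt{\beta t\,(d^2+\log(2l))} .
$$

*Proof.* Let $\tilde X=\bigotimes_{h\ne j}(X_h+G_h/\sqrt d)$, where the $G_h$ have independent standard Gaussian entries. For vectors $y,z$, expand $y^T\tilde Xz$ according to the set $\mathcal I$ of modes that carry a Gaussian factor. The terms are orthogonal in $L^2$. The term indexed by $\mathcal I$ has second moment

$$
d^{-|\mathcal I|}\,\|y_{\mathcal I}X_{\mathcal I^c}z_{\mathcal I}^T\|_F^2\le d^{-|\mathcal I|}\|y\|_2^2\|z\|_2^2 .
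$$

Here $y_{\mathcal I},z_{\mathcal I}$ are the unfoldings with rows indexed by the modes in $\mathcal I$, and $X_{\mathcal I^c}$ is the product of the remaining $X_h$. Since $(1+1/d)^{d-1}\le e$,

$$
\mathbb E(y^T\tilde Xz)^2\le e\|y\|_2^2\|z\|_2^2. \tag{12}
$$

Let $T_k$ and $\tilde T_k$ be the symmetric parts of $C_kXC_k^T$ and $C_k\tilde XC_k^T$. For symmetric $Z$, we claim that

$$
\mathbb E(\operatorname{tr}Z\tilde T_k)^2\le e\beta\|ZC_k\|_F^2,\qquad \mathbb E\tilde T_k^2\preceq e\beta\,C_kC_k^T. \tag{13}
$$

For the first bound, apply (12) and Minkowski's inequality to the singular value decomposition of $C_k^TZC_k$, whose nuclear norm is at most $\sqrt\beta\|ZC_k\|_F$. For the second, the same tools give $\mathbb E(y^T\tilde T_kz)^2\le e\|C_k^Ty\|_2^2\|C_k^Tz\|_2^2$. Sum this over $z$ in an orthonormal basis.

We now apply Lemma 2 with $\mu=ds$, where $x$ lists all entries of the $X_h$.

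In case (a), take $n=1$ and $F_k=\operatorname{tr}T_k$. By (11) and (13), $v=e\beta tl$ is admissible.

In case (b), include all entries of $Z$ in $x$, with center zero, and take $n=1$ and $F_k=\operatorname{tr}(ZT_k)$. The smoothed second moment is $\mathbb E(\operatorname{tr}Z\tilde T_k)^2+d^{-1}\mathbb E\|\tilde T_k\|_F^2$. Hence $v=2e\beta tl$ is admissible.

In case (c), we may assume $Z\succeq0$ by splitting it into its positive and negative parts. We use a tensor-power analog of Maurey's empirical method. Regard $Z$ and $\Gamma T_k\Gamma$ as matrices of order $2l$, and put

$$
\omega_0=\frac Zs\oplus\Big(1-\frac{\operatorname{tr}Z}s\Big),\qquad \hat T_k=\Gamma T_k\Gamma\oplus0,
$$

$$
\omega=\omega_0^{\otimes s},\qquad F_k=\sum_{u=1}^sI^{\otimes(u-1)}\otimes\hat T_k\otimes I^{\otimes(s-u)} .
$$

Then $n=(2l+1)^s$ and $\operatorname{tr}(\omega F_k)=\operatorname{tr}(ZT_k)$. For every value of $x$,

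$$
\operatorname{tr}(\omega F_k^2)=s\operatorname{tr}(\omega_0\hat T_k^2)+s(s-1)(\operatorname{tr}\omega_0\hat T_k)^2\le\operatorname{tr}(ZT_k^2)+(\operatorname{tr}ZT_k)^2 .
$$

By (11) and (13), $v=2e\beta ts$ is admissible. In all three cases, Lemma 2 gives the stated bound. ∎

**Theorem 5.** *Let $d\ge2$, $l\ge1$ and $0<\varepsilon<1$. Run Algorithm 2 with $q_i$ proportional to $p_i$ and with $m\ge Kd^5l\log^3(2l)/\varepsilon^2$. Then, with the convention $0/0=0$,*

$$
\mathbb E\sup_{\mathbf P}\frac{|\mathcal E_w(\mathbf P)-\mathcal E(\mathbf P)|}{\mathcal E(\mathbf P)}\le\frac\varepsilon{10},
$$

*where the supremum is over all products of projectors of rank at most $l$. In particular, $w$ is an $(l,\varepsilon)$-coreset with probability at least $9/10$.*

*Proof.* If $\mathcal E(\mathbf P)=0$, then $\mathcal E_w(\mathbf P)=0$, so we consider only $\mathcal E(\mathbf P)>0$. Let $b_k=a_{i_k}/\sqrt{mq_{i_k}}$. Then $\mathcal E_w=\sum_kf(b_k,\cdot)$ has mean $\mathcal E$. By symmetrization, it suffices to bound

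$$
2\,\mathbb E\sup_{\mathbf P}\frac1{\mathcal E(\mathbf P)}\Big|\sum_k\xi_kf(b_k,\mathbf P)\Big|. \tag{14}
$$

*Step 1: the hypotheses (11).* For a mode $j$, put $C_k=W_j^{-1/2}b_k^{(j)}$ and $\beta=2dl/m$. Then

$$
\|C_k\|_F^2\le\beta,\qquad \mathbb E\sum_kC_kC_k^T\preceq I,\qquad \mathbb E\sum_k\|C_k\|_F^2\le2l.
$$

Apply Theorem 1 to $C_kC_k^T-\mathbb EC_kC_k^T$, with $\kappa=2l$ and $\delta=1$. It shows that $\|\sum_kC_kC_k^T\|_2$ exceeds 2 with probability at most $8(2l+1)e^{-3/(8\beta)}$. This norm never exceeds $2dl$, so its mean is at most 3 when the constant in the bound on $m$ is large enough. Thus the least $t=t_j$ for which (11) holds satisfies $\mathbb Et_j\le5$. We now condition on the sample.

*Step 2: a decomposition by scales.* Fix $\mathbf P$ and write $\mathcal E=\mathcal E(\mathbf P)$. For every mode $h$,

$$
\tau_h\le\operatorname{tr}(P_h^\perp S_h)\le\mathcal E .
$$

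Let $J=\lceil\log_2l\rceil$, $s_\nu=\min\{2^\nu,l\}$ and $\theta_\nu=\mathcal E/s_\nu$. For $0\le\nu\le J$, let $\Pi_h^\nu$ be the spectral projector of $S_h$ for the eigenvalues greater than $\theta_\nu$. Define

$$
Y_h^{-1}=0,\qquad Y_h^\nu=\Pi_h^\nu P_h^\perp\Pi_h^\nu\quad(0\le\nu\le J),\qquad Y_h^{J+1}=P_h^\perp ,
$$

where the superscripts are indices. All these matrices lie between $0$ and $I$. Since $\theta_\nu\Pi_h^\nu\preceq S_h$, we have $\|Y_h^\nu\|_F^2\le\operatorname{tr}(P_h^\perp\Pi_h^\nu)\le s_\nu$ for $0\le\nu\le J$. Telescoping gives

$$
I-\mathbf P=\sum_{\nu=0}^{J+1}\sum_{j=1}^d\ \bigotimes_{h<j}(I-Y_h^\nu)\otimes(Y_j^\nu-Y_j^{\nu-1})\otimes\bigotimes_{h>j}(I-Y_h^{\nu-1}). \tag{15}
$$

Consider the term $(\nu,j)$, and drop the subscript $j$ from $S,W,\tau,P,\Pi$ and $Y$. The factors in the other modes form a matrix $X$ that is admissible in Lemma 3 with $s=s_\nu$. The centers are $X_h^0=0$ when $\nu=J+1$ and $h<j$, and $X_h^0=I$ otherwise. With $\Delta=Y^\nu-Y^{\nu-1}$, this term contributes

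$$
\theta_\nu\sum_k\xi_k\operatorname{tr}(ZC_kXC_k^T),\qquad Z=\theta_\nu^{-1}W^{1/2}\Delta W^{1/2}, \tag{16}
$$

to the signed sum in (14).

Let $\Gamma$ project onto $2l$ leading eigenvectors of $S$; it does not depend on $\mathbf P$. All other eigenvalues are at most $\tau/l\le\theta_\nu$. Hence, for $0\le\nu\le J$, we have $\Pi^\nu\preceq\Gamma$ and $W\Pi^\nu\preceq2S$, and

$$
\|P^\perp\Pi^\nu W^{1/2}\|_F^2\le2\mathcal E,\qquad \|W^{1/2}(I-\Pi^\nu)\|_2^2\le2\theta_\nu,\qquad W\Gamma^\perp\preceq\frac{2\tau}lI. \tag{17}
$$

*Step 3: the scales $\nu\le J$.* Here $Z=\Gamma Z\Gamma$, and (17) gives $\|Z\|_*\le4s_\nu$. For $\nu\ge1$, put $\Theta=\Pi^\nu-\Pi^{\nu-1}$. Then

$$
\Delta=\Theta P^\perp\Pi^\nu+\Pi^{\nu-1}P^\perp\Theta,\qquad \|W^{1/2}\Theta\|_2^2\le2\theta_{\nu-1}\le4\theta_\nu .
$$

Together with (17), this yields $\|Z\|_F^2\le32s_\nu$. For $\nu=0$, the same bound follows from $\|Z\|_*\le4$. Thus $Z/6$ belongs to class (c).

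*Step 4: the scale $\nu=J+1$.* Write $\Pi=\Pi^J$ and $\theta=\mathcal E/l$. Then

$$
\Delta=\big[\Pi^\perp P^\perp\Pi+\Pi P^\perp\Pi^\perp+\Pi^\perp(\Gamma-P)\Pi^\perp\big]+\Gamma^\perp .
$$

By (17) and $\|\Gamma-P\|_F^2\le3l$, the bracket contributes to $Z$ a symmetric matrix of Frobenius norm at most $(4+2\sqrt3)\sqrt l$. After division by 8, this matrix belongs to class (b).

The contribution of $\Gamma^\perp$ to (16) vanishes if $\tau=0$. Otherwise it equals

$$
\frac{2\tau}l\sum_k\xi_k\operatorname{tr}(\bar C_kX\bar C_k^T),\qquad \bar C_k=\Big(\frac{l}{2\tau}W\Gamma^\perp\Big)^{1/2}C_k .
$$

The $\bar C_k$ do not depend on $\mathbf P$, and they satisfy (11) by (17). Since $2\tau/l\le2\theta$, case (a) applies.

*Step 5: summation.* We have $\theta_\nu/\mathcal E=1/s_\nu$, and the classes in Lemma 3 do not depend on $\mathbf P$. So each of the $d(J+2)$ terms in (15) contributes at most $K\sqrt{\beta t_j(d^2+\log(2l))}$ to (14), conditionally on the sample. By Step 1, (14) is at most

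$$
Kd\log(2l)\sqrt{\frac{dl\,(d^2+\log(2l))}m}\le K\sqrt{\frac{d^5l\log^3(2l)}m}.
$$

This proves the bound on the expectation. Markov's inequality gives the last assertion. ∎

## 5 | CONCLUDING REMARKS

The GLRAM objective of any collection is reproduced within a factor $1\pm\varepsilon$ by $O(l/\varepsilon^2)$ reweighted images, and this order is optimal in the worst case for $\varepsilon\le1/32$. The bound does not depend on the number or the size of the images. It requires no decay of singular values and no spectral gap. For tensors of order $d$, the dependence on the rank drops from $l^d$ to $l\log^3(2l)$, at the price of a factor polynomial in $d$.

The results are theoretical. We have not optimized the constants, which are large, and we report no numerical experiments. For $d\ge3$, we do not know whether the logarithmic factors can be removed, or what the correct dependence on $d$ is.

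## REFERENCES

1. Ye J. Generalized low rank approximations of matrices. Mach Learn. 2005;61:167–191.
2. Liu J, Chen S. Non-iterative generalized low rank approximation of matrices. Pattern Recogn Lett. 2006;27:1002–1008.
3. Lu C, Liu W, An S. A simplified GLRAM algorithm for face recognition. Neurocomputing. 2008;72:212–217.
4. Li K, Wu G. A randomized generalized low rank approximations of matrices algorithm for high dimensionality reduction and image compression. Numer Linear Algebra Appl. 2020;e2338.
5. Feldman D, Schmidt M, Sohler C. Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering. Proceedings of SODA; 2013.
6. Cohen MB, Elder S, Musco C, Musco C, Persu M. Dimensionality reduction for k-means clustering and low rank approximation. Proceedings of STOC; 2015. arXiv:1410.6801.
7. Cohen MB, Musco C, Musco C. Input sparsity time low-rank approximation via ridge leverage score sampling. Proceedings of SODA; 2017.
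8. Woodruff DP, Yasuda T. Ridge leverage score sampling for $\ell_p$ subspace approximation; 2024. arXiv:2407.03262.
9. Lin H, Mirrokni V, Woodruff DP. Nearly optimal strong coresets for $\ell_p$ subspace approximation; 2026. arXiv:2608.26047.
10. Ma L, Solomonik E. Fast and accurate randomized algorithms for low-rank tensor decompositions; 2021. arXiv:2104.01101.
11. Fahrbach M, Fu T, Ghadiri M. Subquadratic Kronecker regression with applications to tensor decomposition; 2022. arXiv:2209.04876.
12. Haselby C, Iwen MA, Needell D, Rebrova E, Swartworth W. Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements; 2023. arXiv:2308.13709.
13. Batson J, Spielman DA, Srivastava N. Twice-Ramanujan sparsifiers. SIAM J Comput. 2012;41:1704–1721.
14. de Carli Silva MK, Harvey NJA, Sato CM. Sparse sums of positive semidefinite matrices. ACM Trans Algorithms. 2016;12:9.
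15. Cohen MB, Nelson J, Woodruff DP. Optimal approximate matrix product in terms of stable rank. Proceedings of ICALP; 2016.
16. Chkifa A, Dolbeault M, Krieg D, Ullrich M. Constructive discretization and approximation in reproducing kernel Hilbert spaces; 2026. arXiv:2602.18719.
17. Friedland O. Variational sparsification, functional Helly theorems, and distance to the cube; 2026. arXiv:2610.36917.
18. Tropp JA. An introduction to matrix concentration inequalities. Found Trends Mach Learn. 2015;8:1–230.
19. Lee YT, Sun H. Constructing linear-sized spectral sparsification in almost-linear time. Proceedings of FOCS; 2015.
20. Zhivotovskiy N. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. Electron J Probab. 2024;29:1–28.
21. Aden-Ali I. On the injective norm of sums of random tensors and the moments of Gaussian chaoses; 2025. arXiv:2503.10580.
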